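# Exact Risk Asymptotics for Boundary Corrected Smoothing Splines of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of the Eubank–Speckman boundary corrected smoothing spline is evaluated asymptotically for every order $m$. Exact limits for the normalized squared bias and variance are obtained for any continuous regression function and any limiting design distribution with infinite support, provided the design lies in that support and converges fast enough relative to the smoothing parameter. At the optimal order of smoothing, random samples from the distribution qualify almost surely. The limits give conditions under which the Eubank–Speckman bound is sharp, and cases in which it is not. For a positive Lipschitz design density and a regression function with $2m+1$ square integrable derivatives, the second terms of the squared bias and variance are also found explicitly. When both limits are finite and positive and the errors are i.i.d. with four moments, generalized cross-validation attains the optimal constant.

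*Key Words and Phrases:* Smoothing spline, boundary correction, second order risk, generalized cross-validation.

## 1. Introduction

A smoothing spline can exploit twice as many derivatives as appear in its penalty, but only if the regression function satisfies certain conditions at the ends of the interval. Eubank and Speckman (1991) removed this restriction by a least squares adjustment with a few polynomials, and they bounded the resulting risk from above. Kim (1998a) evaluated that risk for linear splines on an equally spaced design. We evaluate it for splines of every order under general designs. For regular designs we carry the expansion one term further.

Suppose that
$$y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $t_i\in[0,1]$, $\mu$ is continuous, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. The design may depend on $n$ and may contain ties. Let $W^k$ be the Sobolev space of functions on $[0,1]$ with $k$ square integrable derivatives, and let $\mathcal P_k$ be the polynomials of degree less than $k$. The smoothing spline of order $m$ minimizes
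$$n^{-1}\sum_{i=1}^n(y_i-f(t_i))^2+\lambda J(f,f),\qquad J(f,v)=\int_0^1f^{(m)}v^{(m)},$$
over $f\in W^m$. Write $\mathbf S\mathbf y$ for its fitted values, and identify functions with their vectors of values at the design points.

For regular designs, this estimator has risk of order $n^{-4m/(4m+1)}$ if $\mu\in W^{2m}$ satisfies the natural boundary conditions
$$\mu^{(k)}(0)=\mu^{(k)}(1)=0,\qquad k=m,\dots,2m-1. \tag{1}$$
Otherwise the boundary bias dominates (Rice and Rosenblatt 1983). Oehlert (1992) deals with this by changing the penalty. To describe the Eubank–Speckman remedy, fix $r\ge m$, let $\mathbf P$ be the orthogonal projection onto $(\mathbf I-\mathbf S)\mathcal P_r$, and set
$$\tilde\mu_\lambda=\mathbf H\mathbf y,\qquad \mathbf H=\mathbf S+\mathbf P(\mathbf I-\mathbf S).$$
Their estimator is the case $r=3m$, and $r=m$ gives the ordinary spline. The risk is
$$\tilde R_n(\lambda)=n^{-1}\sum_{i=1}^n\mathrm E(\tilde\mu_\lambda(t_i)-\mu(t_i))^2 .$$

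By Hermite interpolation, each $\mu\in W^{2m}$ can be written as $\mu_0+q$, where $q\in\mathcal P_{3m}$ and $\mu_0$ satisfies (1). The function $\mu_0$ is unique up to an element of $\mathcal P_m$. For $m=1$, $r=3$, $t_i=(2i-1)/2n$ and $\mu\in C^3[0,1]$, Theorem 1 of Kim (1998a) states that
$$\tilde R_n(\lambda)=\lambda^2\int_0^1\mu_0''^{\,2}+\frac{\sigma^2}{4n\sqrt\lambda}(1+o(1))+O(\lambda^{5/2}+n^{-1}) \tag{2}$$
when $\lambda\to0$ and $\log n/(n\lambda^2)\to0$. Kim (1998b) also treats the linear case, and Huang (2001) studies the cubic estimator, including its computation and pointwise confidence intervals. We are not aware of an exact evaluation of the risk for general $m$, or of its second order terms for any $m$.

Our Theorem 1 gives the leading terms for every $m$ and $r$. It allows the limiting design distribution to have gaps, atoms or a singular part. In the setting of (2) it needs only $\mu\in W^2$, $\lambda\to0$ and $n\sqrt\lambda\to\infty$. Theorem 2 gives the next terms for every $m$ when $r=3m$, the design density is positive and Lipschitz, and $\mu\in W^{2m+1}$. In the setting of (2) it needs only $\mu\in W^3$, $\lambda\to0$ and $n\lambda\to\infty$, and it reads
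$$\tilde R_n(\lambda)=\lambda^2\int_0^1\mu_0''^{\,2}-2\lambda^{5/2}\{\mu_0''(0)^2+\mu_0''(1)^2\}+\frac{\sigma^2}{4n\sqrt\lambda}+\frac{5\sigma^2}{4n}+o(\lambda^{5/2}+n^{-1}).$$
Thus the remainders in (2) are identified under weaker hypotheses.

Several of our tools are classical. We compare discrete and continuous smoothers through the discrepancy of the design, as in Cox (1984). The monotonicity argument for the bias is familiar from saturation theory for Tikhonov regularization (Groetsch 1984). The eigenvalue estimates follow Birman and Solomyak (1980).

Section 2 puts the risk into a convenient form. The theorems and their consequences are in Section 3, and Section 4 contains the lemmas on which they rest.

## 2. Representation of the risk

Let $F_n$ be the empirical distribution of the design. We assume throughout:

**(D)** There is a probability measure $F$ on $[0,1]$ whose support is infinite and contains the design points, and $d_n=\sup_t|F_n[0,t]-F[0,t]|\to0$.

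Let $p$ be the density of the absolutely continuous part of $F$. The equally spaced design has $d_n=1/2n$. A random sample from any $F$ has $d_n=O((\log n/n)^{1/2})$ almost surely, by the Dvoretzky–Kiefer–Wolfowitz inequality. For such a design the risk is understood conditionally.

We take $n$ large enough that there are $r$ distinct design points, so that $\mathbf P$ has rank $r-m$. The inner products of $L^2(F_n)$ and $L^2(F)$ carry the subscripts $n$ and $F$. We put $h=\lambda^{1/2m}$, and $c,C$ denote positive constants free of $n$ and $\lambda$.

Since $\mathbf I-\mathbf H=(\mathbf I-\mathbf P)(\mathbf I-\mathbf S)$ and $\mathbf H=\mathbf P+(\mathbf I-\mathbf P)\mathbf S$, the risk is $B_n+V_n$, where
$$B_n(\lambda)=\min_{q\in\mathcal P_r}\|(\mathbf I-\mathbf S)(\mu-q)\|_n^2,\qquad V_n(\lambda)=\frac{\sigma^2}{n}\{\operatorname{tr}\mathbf S^2+\operatorname{tr}\mathbf P(\mathbf I-\mathbf S^2)\}. \tag{3}$$
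The last trace lies in $[0,r-m]$. For $r=3m$ this yields the Eubank–Speckman bound in the form
$$\tilde R_n(\lambda)\le U_n(\lambda)=\|(\mathbf I-\mathbf S)\mu_0\|_n^2+\sigma^2(\operatorname{tr}\mathbf S^2+2m)/n. \tag{4}$$
The eigenvectors of $\mathbf S$ do not depend on $\lambda$, and its nonzero eigenvalues have the form $(1+\lambda\rho)^{-1}$ with $\rho\ge0$. Consequently, for every $f$,
$$\|(\mathbf I-\mathbf S)f\|_n\ \text{is nondecreasing in }\lambda,\qquad \lambda^{-1}\|(\mathbf I-\mathbf S)f\|_n\ \text{and}\ \operatorname{tr}\mathbf S^2\ \text{are nonincreasing}. \tag{5}$$

Give $W^m$ the inner products
$$\mathcal E(f,v)=\langle f,v\rangle_F+\lambda J(f,v),\qquad \mathcal E_n(f,v)=\langle f,v\rangle_n+\lambda J(f,v).$$
For fixed $n$ and $\lambda$, both induce the Sobolev topology. Let $\mathcal G\ell$ and $\mathcal G_n\ell$ be the corresponding representers of a bounded linear functional $\ell$. Put $Sy=\mathcal G\langle y,\cdot\rangle_F$ and $S_ny=\mathcal G_n\langle y,\cdot\rangle_n$, so that $S_ny$ is the smoothing spline. Directly from these definitions, $\|Sy\|_{\mathcal E}\le\|y\|_F$, and for $f\in W^m$,
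$$f-Sf=\lambda\mathcal GJ(f,\cdot),\qquad f-S_nf=\lambda\mathcal G_nJ(f,\cdot). \tag{6}$$

On $L^2(F)$ the operator $S$ is compact, positive and injective. Hence there is an orthonormal basis $\varphi_k\in W^m$ of $L^2(F)$ with $J(\varphi_k,v)=\rho_k\langle\varphi_k,v\rangle_F$ for all $v\in W^m$, and $S\varphi_k=\varphi_k/(1+\lambda\rho_k)$. For continuous $f$ define
$$N(f)=\sum_k\rho_k^2\langle f,\varphi_k\rangle_F^2=\lim_{\lambda\downarrow0}\lambda^{-2}\|(I-S)f\|_F^2 . \tag{7}$$

The quantity $N(f)$ is finite if and only if $f$ agrees on the support of $F$ with some $u\in W^m$ for which
$$J(u,v)=\langle g,v\rangle_F\quad\text{for all }v\in W^m,\qquad\text{with } g\in L^2(F), \tag{8}$$
and then $N(f)=\|g\|_F^2$. Indeed, (8) gives $\langle g,\varphi_k\rangle_F=\rho_k\langle f,\varphi_k\rangle_F$. Conversely, if $N(f)<\infty$, define $g$ by these coefficients and take $u=S(f+g)$ with $\lambda=1$.

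For $f\in W^{2m}$, integration by parts gives
$$J(f,v)=(-1)^m\int_0^1f^{(2m)}v+\sum_{e=0}^1\sum_{j=0}^{m-1}(-1)^{m-j+e}f^{(2m-1-j)}(e)\,v^{(j)}(e). \tag{9}$$
Suppose that $F$ has support $[0,1]$. Comparing (8) with (9), we see that $N(f)=\infty$ unless $f^{(k)}(0)=f^{(k)}(1)=0$ for $m\le k\le2m-2$. If these derivatives vanish, then
$$N(f)=\int_0^1\frac{(f^{(2m)})^2}{p}+\sum_{e=0}^1\frac{f^{(2m-1)}(e)^2}{F\{e\}}, \tag{10}$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

Finally, let $\Pi$ be the projection onto $\mathcal P_m$ in $L^2(dt)$. For $e\in\{0,1\}$ and $0\le j<m$, choose $q_{ej}\in\mathcal P_{3m}$ so that the double sum in (9) equals $v^{(j)}(e)$. These $2m$ polynomials span $\mathcal P_{3m}$ modulo $\mathcal P_m$. Since $q_{ej}^{(2m)}\in\mathcal P_m$,
$$J(q_{ej},v)=J(q_{ej},v-\Pi v)=(v-\Pi v)^{(j)}(e). \tag{11}$$

## 3. Asymptotics for general $m$

The leading terms of the risk are governed by
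$$\mathcal B=\inf_{q\in\mathcal P_r}N(\mu-q)\in[0,\infty],\qquad \mathcal V=c_m\int_0^1p^{1/2m},$$
where
$$c_m=\frac1\pi\int_0^\infty\frac{dx}{(1+x^{2m})^2}=\frac{2m-1}{4m^2\sin(\pi/2m)}.$$

**Theorem 1.** *Assume (D), and let $r\ge m\ge1$ and $\mu\in C[0,1]$. Suppose that $\lambda\to0$ and that either*

*(i) $d_n/\lambda\to0$, or*

*(ii) $p\ge c>0$ almost everywhere and $d_n/\lambda^{1/2m}\to0$.*

*Then*
$$\lambda^{-2}B_n(\lambda)\to\mathcal B,\qquad n\lambda^{1/2m}V_n(\lambda)\to\sigma^2\mathcal V .$$

*Proof.* Under either condition, the number $\delta$ in Lemma 2 tends to zero. The variance limit follows from (3) and Lemmas 2 and 5.

For the bias, take $q\in\mathcal P_r$ with $N(\mu-q)<\infty$, and let $u,g$ be as in (8) for $f=\mu-q$. The design lies in the support of $F$, so (6) shows that $(\mathbf I-\mathbf S)(\mu-q)$ is the vector of values of $\lambda\mathcal G_n\langle g,\cdot\rangle_F$. By Lemma 2, its norm is at most
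$$\lambda(1+C\delta)\|Sg\|_{\mathcal E}\le\lambda(1+C\delta)\|g\|_F.$$
Thus $\limsup\lambda^{-2}B_n\le\mathcal B$.

For the reverse inequality, fix $\eta\in(0,1]$ and let $\mathbf S_\eta$ and $S_\eta$ be the smoothers with parameter $\eta$. Lemma 2 gives
$$\|(\mathbf I-\mathbf S_\eta)f\|_n^2\to\|(I-S_\eta)f\|_F^2 \tag{12}$$
for $f\in W^m$. Both residual operators are contractions, so uniform approximation extends (12) to continuous $f$.

Suppose that $\lambda^{-2}B_n\to L<\infty$ along a subsequence. Choose minimizers $q_n$ for (3) in $\mathcal Q=\operatorname{span}\{t^m,\dots,t^{r-1}\}$. By (5), for each $\eta$ and all large $n$,
$$\eta^{-2}\|(\mathbf I-\mathbf S_\eta)(\mu-q_n)\|_n^2\le\lambda^{-2}B_n(\lambda).$$
The quadratic forms in (12) converge on the finite dimensional space spanned by $\mu$ and $\mathcal Q$. Their limit is positive definite on $\mathcal Q$, because $F$ has infinite support. Taking $\eta=1$ shows that $q_n$ is bounded, so we may assume $q_n\to q$. Then $\eta^{-2}\|(I-S_\eta)(\mu-q)\|_F^2\le L$ for every $\eta\in(0,1]$. Now (7) gives $\mathcal B\le N(\mu-q)\le L$. ∎

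The theorem also determines the best risk over all smoothing parameters.

**Corollary 1.** *Assume (D), $\mu\in C[0,1]$ and $\mathcal V>0$, and suppose that (i) or (ii) holds for $\lambda=n^{-2m/(4m+1)}$. Then*
$$\lim_{n\to\infty} n^{4m/(4m+1)}\inf_{\lambda>0}\tilde R_n(\lambda)=(4m+1)\,\mathcal B^{1/(4m+1)}\Big(\frac{\sigma^2\mathcal V}{4m}\Big)^{4m/(4m+1)}, \tag{13}$$
*including the cases $\mathcal B=0$ and $\mathcal B=\infty$. If $0<\mathcal B<\infty$, then $\tilde R_n(\lambda_n)/\inf_\lambda\tilde R_n(\lambda)\to1$ if and only if $\lambda_n/\lambda_n^*\to1$, where*
$$\lambda_n^*=\{\sigma^2\mathcal V/(4mn\mathcal B)\}^{2m/(4m+1)} .$$

*Proof.* Put $\lambda=xn^{-2m/(4m+1)}$. By (3), (5) and Theorem 1, $n^{4m/(4m+1)}\tilde R_n$ is the sum of three nonnegative functions of $x$. The first is nondecreasing and tends to $x^2\mathcal B$. The second is nonincreasing and tends to $\sigma^2\mathcal Vx^{-1/2m}$. The third tends to zero uniformly.

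If $\mathcal B<\infty$, monotonicity makes the convergence uniform on each interval $[x_0,x_1]\subset(0,\infty)$. It also bounds the sum below by the second function at $x_0$ when $x<x_0$, and by the first function at $x_1$ when $x>x_1$. The assertions follow on minimizing $x^2\mathcal B+\sigma^2\mathcal Vx^{-1/2m}$. If $\mathcal B=\infty$, use the two lower bounds with $x_0=x_1$ and let $x_0\to0$. ∎

Since $2m/(4m+1)<1/2$, the design condition in Corollary 1 holds almost surely for a random sample from $F$. In the setting of (2), $\lambda_n^*=\{\sigma^2/(16n\mathcal B)\}^{2/5}$. The optimal risk displayed after Theorem 1 of Kim (1998a) should accordingly be multiplied by $4^{1/5}$.

We next evaluate $\mathcal B$ in the main cases. When $\mu\in W^{2m}$ and $p\ge c>0$, we write
$$g=(-1)^m\mu_0^{(2m)}/p .$$

**Corollary 2.** *Suppose that $F$ has support $[0,1]$. In (a)–(c) let $r=3m$.*

*(a) If $\mu\in W^{2m}$ and $F$ has no atom at $0$ or $1$, then $\mathcal B=N(\mu_0)=\int_0^1(\mu_0^{(2m)})^2/p$. If also $\mathcal B<\infty$ and $\mathcal V>0$, then $\tilde R_n/U_n\to1$ under the conditions of Theorem 1.*

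*(b) If $\mu\in W^{2m}$ and $p\ge c>0$, then $\mathcal B<N(\mu_0)$ if and only if $(\Pi g)(e)\ne0$ at some endpoint $e$ with $F\{e\}>0$.*

*(c) If $F$ has a density bounded above and away from zero, then $\mathcal B<\infty$ if and only if $\mu\in W^{2m}$, and $\mathcal B=0$ if and only if $\mu\in\mathcal P_{3m}$.*

*(d) If $F$ has a density $p\asymp t^{\alpha_0}(1-t)^{\alpha_1}$ with $\alpha_0,\alpha_1>-1$, then $\mathcal B<\infty$ for all $\mu\in C^\infty[0,1]$ if and only if*
$$r\ge3m+\lfloor(\alpha_0+1)/2\rfloor+\lfloor(\alpha_1+1)/2\rfloor .$$

*Proof.* (a) By (10), $N(\mu-q)$ can be finite only if $\mu-q$ satisfies (1), that is, only if $\mu-q-\mu_0\in\mathcal P_m$. Theorem 1 with $r=m$, applied to $\mu_0$, shows that the first term of $U_n$ is $\lambda^2(N(\mu_0)+o(1))$. If $N(\mu_0)=0$, then $\mu_0\in\mathcal P_m$ and both bias terms vanish. The variance terms are asymptotically equivalent because $\operatorname{tr}\mathbf S^2\to\infty$.

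(b) By (10), $\mathcal B$ is the minimum of the convex quadratic
$$\int_0^1\Big(\mu_0^{(2m)}-\sum_e\beta_eq_{e0}^{(2m)}\Big)^2p^{-1}+\sum_e\beta_e^2/F\{e\},$$
where the sums run over the endpoints that are atoms. By (9) and (11), $(-1)^m\int q_{e0}^{(2m)}v=-(\Pi v)(e)$, first for $v\in W^m$ and hence for all $v\in L^2$. The partial derivatives at $\beta=0$ are therefore $2(\Pi g)(e)$.

(c) If (8) holds, then $u^{(2m)}$ is square integrable, being equal up to sign to $p$ times an element of $L^2(F)$. So $\mathcal B<\infty$ implies $\mu\in W^{2m}$. The rest follows from (a).

(d) Put $k_e=\lfloor(\alpha_e+1)/2\rfloor$. By (10), $N(\mu-q)<\infty$ exactly when $(\mu-q)^{(m)}$ has a zero of multiplicity at least $m+k_e$ at each endpoint $e$. This Hermite problem for $q^{(m)}\in\mathcal P_{r-m}$ is solvable for all data if and only if $r-m\ge2m+k_0+k_1$. ∎

Part (a) shows that the bound (4) is sharp for every $m$, while (b) shows that replication at an endpoint can make its bias term too large. Part (c), with (13), says that $\mu\in W^{2m}$ is necessary as well as sufficient for the rate $n^{-4m/(4m+1)}$ under such designs. By (d), for the design density $6t(1-t)$ the Eubank–Speckman estimator misses this rate for some infinitely differentiable $\mu$. Two additional polynomials restore it for all such $\mu$.

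We now turn to the second order terms. Set
$$a_{jk}=1-\frac{j+k+1}{2m},\qquad 0\le j,k<m,$$
and define $m\times m$ matrices $\Gamma,\Lambda$ and constants $\tau_m,\kappa_m$ by
$$\Gamma_{jk}=\frac{a_{jk}}{\sin\pi a_{jk}},\qquad \Lambda_{jk}=\frac{(a_{jk}+1)(a_{jk}+2)}6\,\Gamma_{jk},\qquad \tau_m=\operatorname{tr}\Gamma^{-1}\Lambda,\qquad \kappa_m=\frac{5m}2-2\tau_m .$$
The proof of Lemma 3 shows that $\Gamma$ is invertible. The first values are $\kappa_1=5/4$, $\kappa_2=19/8$ and $\kappa_3=373/108$.

**Theorem 2.** *Assume (D), where $F$ has a Lipschitz density $p$ that is positive on $[0,1]$. Let $r=3m$ and $\mu\in W^{2m+1}$, and suppose that $\lambda\to0$ and $d_n/\lambda^{1/m}\to0$. Put $\bar g=g-\Pi g$ and*
$$\mathcal D=\frac{2}{\sin(\pi/2m)}\sum_{e=0}^1p(e)^{1-1/2m}\,\bar g(e)^2 .$$
*Then*
$$B_n(\lambda)=\lambda^2\int_0^1\frac{(\mu_0^{(2m)})^2}{p}-\lambda^{2+1/2m}(\mathcal D+o(1)),\qquad V_n(\lambda)=\frac{\sigma^2}{n}\Big(\frac{\mathcal V}{\lambda^{1/2m}}+\kappa_m+o(1)\Big).$$
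*Moreover, $\operatorname{tr}\mathbf H-\operatorname{tr}\mathbf S\to m/2$.*

*Proof.* In Lemma 2 we now have $\delta=o(h)$. Let $\ell_{ej}$ be the functionals of Lemma 6, which are nonzero multiples of those in (11). Let $\mathbf U$ be the $n\times2m$ matrix whose columns are the values of $\mathcal G_n\ell_{ej}$. By (6) and (11), these columns span $(\mathbf I-\mathbf S)\mathcal P_{3m}$, so $\mathbf P=\mathbf U(\mathbf U^T\mathbf U)^{-1}\mathbf U^T$.

Since $\|\mathcal G\ell_{ej}\|_{\mathcal E}=O(1)$, Lemma 2 allows us to replace $\mathcal G_n$, $S_n$ and $\langle\cdot,\cdot\rangle_n$ by $\mathcal G$, $S$ and $\langle\cdot,\cdot\rangle_F$ in the inner products below, with error $O(\delta)$. Lemma 6(a) then gives
$$n^{-1}\mathbf U^T\mathbf S^i\mathbf U\to\operatorname{diag}(G^{(i)},G^{(i)}),\qquad i=0,1,2, \tag{14}$$
with $G^{(i)}$ as in Lemma 3. By that lemma, $\operatorname{tr}\mathbf P\mathbf S\to3m/2$ and $\operatorname{tr}\mathbf P\mathbf S^2\to2\tau_m$. The first limit proves the last assertion, since $\operatorname{tr}\mathbf H-\operatorname{tr}\mathbf S=2m-\operatorname{tr}\mathbf P\mathbf S$. Lemmas 2 and 4 give $\operatorname{tr}\mathbf S^2=\mathcal V/h+m/2+o(1)$. Substitution in (3) proves the variance formula.

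For the bias, note that $g\in W^1$ and $J(\mu_0,\cdot)=\langle g,\cdot\rangle_F$. With $z_n=\mathcal G_n\langle g,\cdot\rangle_F$, equations (3) and (6) give
$$\lambda^{-2}B_n=\|z_n\|_n^2-\xi^T(n^{-1}\mathbf U^T\mathbf U)^{-1}\xi,\qquad \xi_{ej}=\langle\mathcal G_n\ell_{ej},z_n\rangle_n .$$
By Lemmas 2 and 6(b),
$$\|z_n\|_n^2=\|g\|_F^2+o(h),\qquad \xi_{ej}=\{h\,p(e)^{1-1/2m}\}^{1/2}\,\bar g(e)\,1_{\{j=0\}}+O(h).$$
It follows from (14) and Lemma 3(c) that the quadratic form equals $h(\mathcal D+o(1))$. ∎

For $p\equiv1$, (9) shows that $\Pi g=0$, and $m=1$ then gives the expansion displayed after (2).

At $\lambda_n^*$, both new terms are of order $1/n$. Suppose that $F$ and $\mu$ are as in Theorem 2, that $\mathcal B>0$, and that $d_n=o(n^{-2/(4m+1)})$. Let $A$ be the right side of (13). Then
$$\inf_\lambda\tilde R_n(\lambda)=An^{-4m/(4m+1)}+\frac{\sigma^2}{n}\Big(\kappa_m-\frac{\mathcal V\mathcal D}{4m\mathcal B}\Big)+o(n^{-1}).$$
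Indeed, by Corollary 1 only sequences with $\lambda/\lambda_n^*\to1$ need be considered. Along them the second order terms agree with their values at $\lambda_n^*$ up to $o(n^{-1})$, and $\lambda_n^*$ minimizes the sum of the leading terms.

In practice $\lambda$ is chosen from the data, and Kim (1998a) recommends minimizing
$$\mathrm{GCV}(\lambda)=\|(\mathbf I-\mathbf H)\mathbf y\|_n^2\big/(1-n^{-1}\operatorname{tr}\mathbf H)^2 .$$
Li (1986) established the asymptotic optimality of this criterion for ridge estimators. The matrices $\mathbf H$ are not of that form, but a similar argument applies once their dependence on $\lambda$ is controlled.

**Theorem 3.** *Assume the conditions of Corollary 1 with $0<\mathcal B<\infty$, and let the errors be i.i.d. with a finite fourth moment. If $\hat\lambda$ minimizes $\mathrm{GCV}$ over $[n^{-1},1]$, then $\hat\lambda/\lambda_n^*\to1$, and $n^{4m/(4m+1)}\|\tilde\mu_{\hat\lambda}-\mu\|_n^2$ converges to the right side of (13), both in probability.*

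*Proof.* Let a dot denote differentiation in $\log\lambda$, and put $\mathbf A=\mathbf I-\mathbf H$. The derivative of $\mathbf I-\mathbf S$ is $\mathbf S(\mathbf I-\mathbf S)$. Hence
$$\dot{\mathbf P}=(\mathbf I-\mathbf P)\mathbf S\mathbf P+\mathbf P\mathbf S(\mathbf I-\mathbf P),\qquad \dot{\mathbf A}=(\mathbf I-2\mathbf P)\mathbf S\mathbf A .$$
Thus $\mathbf H$ and $\dot{\mathbf H}$ are bounded in operator norm, and $\|\dot{\mathbf A}\mu\|_n\le\|\mathbf A\mu\|_n$. In Frobenius norm, $\|\dot{\mathbf H}\|\le\|\mathbf S\|\le\|\mathbf H\|$. In particular $|\dot{\tilde R}_n|\le2\tilde R_n$.

Let $Z$ be any of $\langle\mathbf A\mu,\epsilon\rangle_n$, $\langle\mathbf A\mu,\mathbf H\epsilon\rangle_n$, $\langle\epsilon,\mathbf H\epsilon\rangle_n$ and $\|\mathbf H\epsilon\|_n^2$, minus its mean. The variance of $\epsilon^T\mathbf M\epsilon$ is at most $C\operatorname{tr}\mathbf M^T\mathbf M$ for any matrix $\mathbf M$, so $\mathrm E(Z^2+\dot Z^2)\le C\tilde R_n/n$. For $Y=Z/\tilde R_n$, the Sobolev inequality on $[-\log n,0]$ and (13) give
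$$\mathrm E\sup Y^2\le C\int\mathrm E(Y^2+\dot Y^2)\,d\log\lambda\le\frac{C\log n}{n\inf\tilde R_n}\to0 .$$
Put $x=n^{-1}\operatorname{tr}\mathbf H$. Expanding the squares, we obtain, uniformly on $[n^{-1},1]$,
$$\|\tilde\mu_\lambda-\mu\|_n^2=\tilde R_n(1+o_p(1)),\qquad \|\mathbf A\mathbf y\|_n^2=\|\epsilon\|_n^2-2\sigma^2x+\tilde R_n(1+o_p(1)).$$
Lemma 1 gives $0\le x\le Cn^{-1/2}$. Also $\|\epsilon\|_n^2-\sigma^2=O_p(n^{-1/2})$ and $n^{-1}=o(\inf\tilde R_n)$. Therefore $\mathrm{GCV}=\|\epsilon\|_n^2+\tilde R_n(1+o_p(1))$ uniformly. Since $\lambda_n^*\in[n^{-1},1]$ for large $n$, Corollary 1 completes the proof. ∎

## 4. Lemmas

For a finite measure $\nu$ on $[0,1]$ with total mass $|\nu|$, let $n_\nu(\rho)$ be the largest dimension of a subspace of $W^m$ on which $\rho\|f\|_\nu^2-J(f,f)$ is positive definite. By the min–max principle, $n_F(\rho)$ is the number of $\rho_k<\rho$. Hence
$$\operatorname{tr}S^i=i\int_0^\infty n_F(x/\lambda)(1+x)^{-i-1}\,dx,\qquad i=1,2, \tag{15}$$
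and the same holds for $\mathbf S$ with $F_n$ in place of $F$.

**Lemma 1.** *If $\nu$ is carried by $l$ disjoint closed intervals of total length $L$, then*
$$n_\nu(\rho)\le2m\{l+1+(\rho|\nu|L^{2m-1})^{1/2m}\}.$$
*In particular, $\operatorname{tr}S+\operatorname{tr}\mathbf S\le C/h$ for $\lambda\le1$.*

*Proof.* Let $k=\lfloor(\rho|\nu|L^{2m-1})^{1/2m}\rfloor+1$. Using at most $2l+2k$ points, endpoints included, cut the intervals into open pieces of length at most $L/k$ and mass at most $|\nu|/k$. Suppose that $f,\dots,f^{(m-1)}$ vanish at these points. On each piece $I$ we have $\sup_If^2\le|I|^{2m-1}\int_I(f^{(m)})^2$, and so $\rho\|f\|_\nu^2\le J(f,f)$. Such $f$ form a subspace of codimension at most $m(2l+2k)$. The trace bound follows from (15). ∎

**Lemma 2.** *For $\lambda\le1$ and $f,v\in W^m$,*
$$|\langle f,v\rangle_n-\langle f,v\rangle_F|\le\delta\|f\|_{\mathcal E}\|v\|_{\mathcal E},$$
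*where $\delta=Cd_n/\lambda$. If $p\ge c>0$, one may take $\delta=Cd_n/h$. When $\delta\le1/2$,*
$$\|\mathcal G_n\ell-\mathcal G\ell\|_{\mathcal E}\le2\delta\|\mathcal G\ell\|_{\mathcal E},\qquad \|S_nf-Sf\|_{\mathcal E}\le4\delta\|f\|_{\mathcal E},\qquad|\operatorname{tr}\mathbf S^2-\operatorname{tr}S^2|\le C\delta/h .$$

*Proof.* Integration by parts bounds the difference of inner products by $d_n\int_0^1|(fv)'|$. In general $\|f\|_{W^m}\le C\lambda^{-1/2}\|f\|_{\mathcal E}$, which gives the first value of $\delta$. If $p\ge c$, then $\|f\|_{L^2}\le C\|f\|_{\mathcal E}$ and
$$\|f'\|_{L^2}\le C(h^{-1}\|f\|_{L^2}+h^{m-1}\|f^{(m)}\|_{L^2})\le Ch^{-1}\|f\|_{\mathcal E},$$
which gives the second.

The next two bounds follow from $\mathcal E_n\ge\mathcal E/2$ and the identities
$$\mathcal E_n(\mathcal G_n\ell-\mathcal G\ell,v)=(\mathcal E-\mathcal E_n)(\mathcal G\ell,v),\qquad \mathcal E_n(S_nf-Sf,v)=(\mathcal E_n-\mathcal E)(f-Sf,v).$$
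Finally, the quotients $\|f\|_n^2/\mathcal E_n(f,f)$ and $\|f\|_F^2/\mathcal E(f,f)$ differ by at most $2\delta$. By the min–max principle, so do the ordered eigenvalues of $\mathbf S$, padded with zeros, and those of $S$. Hence $|\operatorname{tr}\mathbf S^2-\operatorname{tr}S^2|\le2\delta(\operatorname{tr}\mathbf S+\operatorname{tr}S)$, and Lemma 1 applies. ∎

The boundary constants come from a problem on the half-line. Let $W_+$ be the Sobolev space of order $m$ on $(0,\infty)$, with inner product
$$[f,v]=\int_0^\infty(fv+f^{(m)}v^{(m)}).$$
Let $T(s,z)$ be its reproducing kernel and $T$ the associated integral operator, so that $[Ty,v]=\int_0^\infty yv$. For $0\le j<m$, let $\gamma_j$ represent the functional $v\mapsto v^{(j)}(0)$. Put
$$G^{(i)}_{jk}=\int_0^\infty\gamma_j\,T^i\gamma_k,\qquad G=G^{(0)},\qquad K(s)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\cos sx}{1+x^{2m}}\,dx .$$
The matrix $M_{jk}=[\gamma_j,\gamma_k]=\gamma_j^{(k)}(0)$ is a value of the Weyl function, which Lunyov (2013) computed in closed form. We derive directly the part of his formula that we need.

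**Lemma 3.** *(a) The functions $\gamma_j$, $T\gamma_j$ and $K$, with their derivatives up to order $m$, decay exponentially. For $j\le m$,*
$$|\partial_s^j\{T(s,z)-K(s-z)\}|\le C\exp\{-c(s+z)\}.$$

*(b) The function $\beta(z)=\int_0^\infty T(s,z)^2ds-c_m$ decays exponentially, and $\int_0^\infty\beta=m/4$.*

*(c) $G$ is positive definite, and*
$$(G^{-1})_{00}=\frac2{\sin(\pi/2m)},\qquad\operatorname{tr}G^{-1}G^{(1)}=\frac{3m}4,\qquad\operatorname{tr}G^{-1}G^{(2)}=\tau_m .$$

*Proof.* Put $\theta=\pi/2m$ and $\omega_l=\exp\{\mathrm i(2l-m-1)\theta\}$ for $l=1,\dots,m$. The functions $\exp(-\omega_ls)$ decay and solve $(-1)^mu^{(2m)}+u=0$. Integration by parts gives $[\exp(-\omega_l\,\cdot),v]=\sum_k\omega_l^{-k-1}v^{(k)}(0)$, that is,
$$\exp(-\omega_ls)=\sum_{k=0}^{m-1}\omega_l^{-k-1}\gamma_k(s). \tag{16}$$
The coefficient matrix is of Vandermonde type, so the $\gamma_k$ form a basis for the span of these exponentials. By residues, $K(s)$ is a linear combination of the $\exp(-\omega_l|s|)$.

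Let $W_+^0$ consist of those $f\in W_+$ with $f^{(j)}(0)=0$ for all odd $j<m$. These are the restrictions of even Sobolev functions on the line, so $W_+^0$ has reproducing kernel $T^0(s,z)=K(s-z)+K(s+z)$. Its orthogonal complement is spanned by the $\gamma_j$ with $j$ odd. If $M_o$ is the corresponding submatrix of $M$, then
$$T(s,z)=T^0(s,z)+\Delta(s,z),\qquad\Delta(s,z)=\sum_{j,k\text{ odd}}(M_o^{-1})_{jk}\gamma_j(s)\gamma_k(z).$$
This proves (a) and the decay of $\beta$, since $\int K^2=c_m$.

Now replace $[f,v]$ by $\int_0^\infty(\eta fv+f^{(m)}v^{(m)})$, and mark the resulting objects with a subscript $\eta$. A change of scale gives
$$M_{jk,\eta}=\eta^{-a_{jk}}M_{jk},\qquad\Delta_\eta(s,z)=\eta^{1/2m-1}\Delta(\eta^{1/2m}s,\eta^{1/2m}z).$$
The definitions imply $\gamma_{j,1-x}=\gamma_j+xT\gamma_{j,1-x}$. Hence $\gamma_{j,1-x}=\sum_{i\ge0}x^iT^i\gamma_j$ in $W_+$ for $|x|<1$. Take the inner product with $\gamma_k$ and compare with the binomial series for $(1-x)^{-a_{jk}}$. This gives
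$$G^{(i)}_{jk}=\frac{a_{jk}(a_{jk}+1)\cdots(a_{jk}+i)}{(i+1)!}M_{jk}. \tag{17}$$

Since $a_{jk}=(a_{jj}+a_{kk})/2$, it follows that
$$\int_0^\infty\Delta(z,z)\,dz=\sum_{j,k\text{ odd}}(M_o^{-1})_{jk}a_{jk}M_{jk}=\sum_{j\text{ odd}}a_{jj}=\frac{m-1}4 .$$
Therefore $\int_0^\infty\Delta_\eta(z,z)dz=(m-1)/(4\eta)$. By the resolvent identity, $T^2-(T^0)^2$ has kernel $-\partial_\eta\Delta_\eta$ at $\eta=1$, so its diagonal integrates to $(m-1)/4$. The diagonal of $(T^0)^2$ is $c_m+(K*K)(2z)$, and $\int_0^\infty(K*K)(2z)dz=1/4$. This proves (b).

For (c), $G$ is the Gram matrix of linearly independent functions. By (17),
$$\operatorname{tr}G^{-1}G^{(1)}=\tfrac12\Big(m+\sum_ja_{jj}\Big)=\frac{3m}4.$$

Differentiating (16) $j$ times at zero gives $\sum_kM_{jk}\omega_l^{-(j+k+1)}=(-1)^j$. Consecutive roots $\omega_l$ have the form $\zeta\exp(\pm\mathrm i\theta)$, for $m-1$ distinct values of $\zeta$. Subtracting their equations yields
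$$\sum_kM_{jk}\sin\{(j+k+1)\theta\}\,\zeta^{-k}=0 .$$
The symmetric matrix $(M_{jk}\sin\pi a_{jk})$ thus annihilates $m-1$ independent vectors, and its diagonal is positive. Its entries must be $x_jx_k$ for some nonzero real numbers $x_j$. By (17), $G_{jk}=x_jx_k\Gamma_{jk}$ and $G^{(2)}_{jk}=x_jx_k\Lambda_{jk}$. Hence $\Gamma$ is invertible and $\operatorname{tr}G^{-1}G^{(2)}=\tau_m$.

Lastly, integration of (16) shows that $\int_0^\infty\gamma_k=1_{\{k=0\}}$. So $(G^{-1})_{00}$ is the squared norm of $u\mapsto\int_0^\infty u$ on the span of the exponentials, taken with the $L^2$ norm. The Takenaka–Malmquist orthonormal basis of this span has Laplace transforms
$$\frac{(2\operatorname{Re}\omega_l)^{1/2}}{z+\omega_l}\prod_{i<l}\frac{z-\bar\omega_i}{z+\omega_i},\qquad l=1,\dots,m.$$
Summing their squared moduli at $z=0$ gives $2\sum_l\operatorname{Re}\omega_l=2/\sin\theta$. ∎

The next lemma reflects the classical two-term eigenvalue asymptotics for regular boundary problems (Naimark 1967). We give a direct proof that needs only a Lipschitz weight.

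**Lemma 4.** *Let $F=p\,dt$, of any total mass, with $p$ positive and Lipschitz on $[0,1]$. As $\lambda\to0$,*
$$\operatorname{tr}S^2=\mathcal V/h+m/2+o(1).$$

*Proof.* Let $\psi_x$ be the $\mathcal E$-representer of evaluation at $x$. Then $\operatorname{tr}S^2=\int_0^1p(x)\|\psi_x\|_F^2\,dx$. By symmetry it suffices to treat $0<x\le1/2$. Extend $p$ as a constant beyond $1$, and put
$$b=b_x=\{\lambda/p(x)\}^{1/2m},\qquad z=x/b,\qquad L=1/b,\qquad w(s)=p(bs)/p(x)-1 .$$
Then $|w(s)|\le Ch|s-z|$, and $1+w$ is bounded above and away from zero. The function $k(s)=b\,p(x)\psi_x(bs)$ satisfies
$$\int_0^L\{(1+w)kv+k^{(m)}v^{(m)}\}=v(z),\qquad p(x)\|\psi_x\|_F^2=b^{-1}\int_0^L(1+w)k^2, \tag{18}$$
for all $v$ in the Sobolev space of order $m$ on $(0,L)$.

Let $k_0=T(\cdot,z)$ and $k_1=T(wk_0)$. By Lemma 3(a), their derivatives up to order $m$ are $O(\exp\{-c|s-z|\})$ and $O(h\exp\{-c|s-z|\})$, respectively. For $v\in W_+$,
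$$\int_0^\infty\{(1+w)(k_0-k_1)v+(k_0-k_1)^{(m)}v^{(m)}\}=v(z)-\int_0^\infty wk_1v .$$
The last integral is $O(h^2)\|v\|_{L^2}$. Sobolev functions on $(0,L)$ extend to $W_+$ with norms bounded uniformly in $L\ge1$. Since $L-z\ge L/2$, the integrals over $(L,\infty)$ are exponentially small relative to these norms. Subtracting (18) and using coercivity gives $\|k-k_0+k_1\|_{L^2(0,L)}=O(h^2)$. Thus, uniformly in $x$,
$$p(x)\|\psi_x\|_F^2=\frac{c_m+\beta(x/b)}{b}+\frac1b\int_0^\infty wk_0(k_0-2Tk_0)+O(h). \tag{19}$$

The middle term is uniformly bounded. At a fixed $x>0$ where $p$ is differentiable, it converges by dominated convergence to
$$\frac{p'(x)}{p(x)}\int_{-\infty}^\infty sK(s)\{K(s)-2(K*K)(s)\}\,ds.$$
This is zero because $K$ is even. The middle term therefore contributes $o(1)$ to the integral of (19).

The substitution $x=b_0y$ and dominated convergence give $\int_0^{1/2}b_x^{-1}\beta(x/b_x)\,dx\to\int_0^\infty\beta=m/4$. Adding the two halves of the interval proves the lemma, since $c_m\int_0^1b_x^{-1}dx=\mathcal V/h$. ∎

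The following form of Weyl's law is known (see Birman and Solomyak 1980). For completeness we deduce it from the preceding lemmas.

**Lemma 5.** *For every $F$ with infinite support, $h\operatorname{tr}S^2\to\mathcal V$ as $\lambda\to0$.*

*Proof.* For a finite measure $\nu$, let $v_\nu(\lambda)$ be the right side of (15) with $i=2$ and $\nu$ in place of $F$. Let $\bar v(\nu)$ be the upper limit of $hv_\nu(\lambda)$.

The positive index of a sum of two quadratic forms is at most the sum of their positive indices. So if $\nu\le\nu_1+\nu_2$ and $0<\vartheta<1$, then
$$v_\nu(\lambda)\le v_{\nu_1}(\vartheta\lambda)+v_{\nu_2}((1-\vartheta)\lambda). \tag{20}$$
Lemma 1 gives $\bar v(\nu)\le C(|\nu|L^{2m-1})^{1/2m}$, with $C$ depending only on $m$. A singular measure is the sum of one with arbitrarily small mass and one carried by finitely many intervals of arbitrarily small total length. Hence $\bar v$ vanishes on singular measures.

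Choose positive Lipschitz functions $p_j\to p$ in $L^1$, and put $\nu_j=p_j\,dt$. The measure $|F-\nu_j|$ is the sum of $|p-p_j|\,dt$ and the singular part of $F$, so $\bar v(|F-\nu_j|)\to0$. Apply (20) to $F\le\nu_j+|F-\nu_j|$ and to $\nu_j\le F+|F-\nu_j|$, and use Lemma 4 for $\nu_j$. Since $\int p_j^{1/2m}\to\int p^{1/2m}$, the result follows on letting $j\to\infty$ and then $\vartheta\to1$. ∎

The last lemma describes the space onto which the correction projects.

**Lemma 6.** *Let $F$ have a positive Lipschitz density on $[0,1]$, and let $\lambda\to0$. For $e\in\{0,1\}$ and $0\le j<m$, put $b_e=\{\lambda/p(e)\}^{1/2m}$ and*
$$\ell_{ej}(v)=\{p(e)b_e\}^{1/2}\{(-1)^eb_e\}^j(v-\Pi v)^{(j)}(e),\qquad u_{ej}=\mathcal G\ell_{ej}.$$

*(a) We have $\|u_{ej}\|_{\mathcal E}=O(1)$ and $\langle u_{ej},S^iu_{e'k}\rangle_F\to1_{\{e=e'\}}G^{(i)}_{jk}$ for $i=0,1,2$.*

*(b) For any $g\in W^1$, with $\bar g=g-\Pi g$,*
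$$\|Sg\|_F^2=\|g\|_F^2+O(h^2),\qquad\langle u_{ej},Sg\rangle_F=\{p(e)b_e\}^{1/2}\bar g(e)1_{\{j=0\}}+O(h).$$

*Proof.* (a) For a function $\gamma$ on the half-line, write $\gamma^e(t)=\{p(e)b_e\}^{-1/2}\gamma(|t-e|/b_e)$. Rescale by $s=|t-e|/b_e$ as in Lemma 4. Replacing $p(t)$ by $p(e)$ introduces a relative error $O(hs)$, and passing to the half-line introduces an exponentially small error. Lemma 3(a) therefore gives, uniformly for $\|v\|_{\mathcal E}\le1$,
$$\mathcal E(\gamma_j^e,v)=\{p(e)b_e\}^{1/2}\{(-1)^eb_e\}^jv^{(j)}(e)+O(h),$$
$$\mathcal E((T\gamma_j)^e,v)=\langle\gamma_j^e,v\rangle_F+O(h).$$
Also $|(\Pi v)^{(j)}(e)|\le C\|v\|_{\mathcal E}$. Consequently
$$\|u_{ej}-\gamma_j^e\|_{\mathcal E}+\|Su_{ej}-(T\gamma_j)^e\|_{\mathcal E}=O(h^{1/2}).$$
The functions $\gamma_j^e$ are bounded in $\mathcal E$-norm. Since $S$ and $T$ are self-adjoint, the limits follow by the same change of variable.

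(b) Extend $\bar g$ to a Sobolev function of order one on the line. Let $g_h$ be its convolution with a smooth, compactly supported probability kernel of width $h$. Then
$$\|g_h-\bar g\|_{L^2}=O(h),\qquad\|g_h-\bar g\|_\infty=O(h^{1/2}),\qquad\lambda J(g_h,g_h)=O(h^2),$$
and $h^j\|g_h^{(j)}\|_\infty=O(h^{1/2})$ for $j\ge1$. The operator $S$ fixes $\mathcal P_m$, so
$$0\le\|g\|_F^2-\|Sg\|_F^2\le2\langle\bar g,(I-S)\bar g\rangle_F=2\min_f\{\|\bar g-f\|_F^2+\lambda J(f,f)\}.$$
Taking $f=g_h$ shows that this is $O(h^2)$.

By (6), $\|g_h-Sg_h\|_{\mathcal E}^2\le\lambda J(g_h,g_h)$. Together with $\|Sy\|_{\mathcal E}\le\|y\|_F$, this gives $\|S\bar g-g_h\|_{\mathcal E}=O(h)$ and then $\|S^2\bar g-g_h\|_{\mathcal E}=O(h)$. The functional $\ell_{ej}$ vanishes on $\mathcal P_m$ and has bounded norm, so
$$\langle u_{ej},Sg\rangle_F=\ell_{ej}(S^2g)=\ell_{ej}(S^2\bar g)=\ell_{ej}(g_h)+O(h).$$
Finally, $\Pi g_h=\Pi(g_h-\bar g)$ is $O(h)$ in every norm on $\mathcal P_m$. The uniform bounds on $g_h-\bar g$ and $g_h^{(j)}$ now give the stated value of $\ell_{ej}(g_h)$ up to $O(h)$. ∎
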